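# The price of equal spacing in appointment scheduling: a sharp distribution-free bound

Claude

*Autonomous unpublished manuscript*

Optimal appointment times are not equally spaced, even when job durations are independent and identically distributed (i.i.d.). This article determines how much can be lost by spacing them equally. We consider $n$ jobs with i.i.d. nonnegative durations of finite mean, linear waiting and idling costs, and no overtime cost. Let $r$ be the ratio of the unit idling cost to the unit waiting cost. For $r\le n$, the best equally spaced schedule costs at most $\lambda+C((1+r)/n)^{1/5}$ times the optimum. Here $C$ is an absolute constant and $\lambda\approx1.2023$ is the largest root of $3\lambda^3-6\lambda+2=0$. The constant $\lambda$ is sharp: the worst ratio over all distributions converges to $\lambda$ whenever $n\to\infty$ and $r/n\to0$. Without a restriction on $r$ the ratio is unbounded, but allowing an initial block of customers restores an absolute bound. For power-law tails of index $1<\alpha<2$ and fixed $r$, we also find the limiting optimal schedule in closed form. Its appointment times follow a Beta$(\alpha/2,\alpha/2)$ distribution.

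## 1. Introduction

Denton and Gupta (2003) formulated the appointment scheduling problem as a two-stage stochastic linear program and solved it with bounds that hold for every type of duration distribution. For i.i.d. durations, their optimal job allowances rise and then fall in a dome shape. They measured the value of optimization against the schedule that allots each job its mean duration, and found gaps as large as 400%.

That comparison combines two benefits. One comes from choosing the right amount of slack, and the other from distributing it unevenly. The first requires only a common slot length. The second is the reason for solving an $(n-1)$-dimensional stochastic program. We ask how large the second benefit can be, and we seek an answer that is independent of the distribution.

Wang (1993) found that optimal spacing is not uniform for exponential durations. Stein and Côté (1994) and Hassin and Mendel (2008) studied equally spaced schedules numerically in that case. Bailey (1952) proposed an initial block of customers followed by equal slots, and Robinson and Chen (2003) reported good numerical performance for a two-parameter rule. These studies do not provide guarantees over all distributions.

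The closest theoretical work is that of Zhou *et al.* (2021). Using random walks and the $D/G/1$ queue, they show that a constant allowance is asymptotically optimal for a fixed, sufficiently light-tailed distribution. Armony *et al.* (2019) obtain asymptotically optimal schedules at the fluid and diffusion scales in a model with no-shows and overtime. Worst-case ratios have been studied for the different problem of sequencing jobs by de Kemp *et al.* (2021).

Fixing the distribution while the session grows averages out events that are rare within one session but disrupt much of it, such as a surgical complication. We allow the distribution to depend on the session. Equal spacing is then no longer asymptotically optimal. Our main result, Theorem 1, shows that its worst-case excess cost tends to $\lambda-1\approx20.23\%$ when $n\to\infty$ and $r=o(n)$. Only a finite mean is assumed, so lattice distributions, heavy tails and independent no-shows (modeled as zero durations) are included.

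Section 2 states the model and derives bounds from busy periods. Section 3 proves the upper bound and treats high idling costs. Section 4 gives the matching example and describes optimal schedules when delays come from rare long jobs. Section 5 concludes. Longer proofs are in the Appendix.

## 2. Formulation and preliminary analysis

A single server processes $n\ge2$ punctual customers in order. The durations $Z_1,Z_2,\ldots$ are independent copies of a nonnegative random variable $Z$ with mean $\mu<\infty$. The unit waiting cost is 1 and the unit idling cost is $r>0$. We use the following notation:

- $\mathbf x=(x_1,\ldots,x_{n-1})\ge0$ is the vector of job allowances;
- $a_k=x_1+\cdots+x_{k-1}$ is the appointment time of job $k$;
- $S_m=Z_1+\cdots+Z_m$, with $S_0=0$;
- $W_1=0$ and $W_{k+1}=(W_k+Z_k-x_k)^+$ are the waiting times, and $w_k=E[W_k]$;
- $I_{i,k}$ is the expected idle time between the starts of jobs $i$ and $k$.

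The cost of a schedule is

$$Q(\mathbf x)=\mathcal W(\mathbf x)+rI(\mathbf x),\qquad \mathcal W=\sum_{k=1}^n w_k,\qquad I=I_{1,n}.$$

This is the model of Denton and Gupta (2003) with common cost coefficients and no tardiness cost. Let $Q^*$ be the minimum cost, and write $Q^*=\mathcal W^*+rI^*$ for an optimal schedule. Let $Q^=$ be the minimum over schedules of the form $(u,\ldots,u)$.

Each $w_k$ is convex and nonincreasing in $\mathbf x$. Job $k$ starts at $a_k+W_k$, so

$$a_k-a_i-(k-i)\mu=I_{i,k}+w_i-w_k. \tag{1}$$

Under equal spacing $u$, write $w_k(u)=E[\max_{0\le l<k}(S_l-lu)]$ and $\mathcal W_n(u)=\sum_{k\le n}w_k(u)$. The sequence $w_k(u)$ is nondecreasing and satisfies $w_n(u)\le w_k(u)+w_{n+1-k}(u)$. Summing over $k$ and using (1) gives

$$w_n(u)\le\frac2n\mathcal W_n(u),\qquad Q^=\le\Big(1+\frac{2r}{n}\Big)\mathcal W_n(u)+r(n-1)(u-\mu). \tag{2}$$

Adding independent uniform noise on $[0,\eta]$ to the durations changes the cost of every schedule by at most $(n^2+rn)\eta$. When bounding $Q^=$ by a multiple of $Q^*$, we may therefore assume that $Z$ has no atoms.

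### 2.1. Bounds from busy periods

The dual solution of Denton and Gupta (2003) is determined by the busy periods of a schedule. We use a stationary version of the busy periods of an equally spaced schedule to bound the waiting time of every schedule.

Fix $N\ge2$ and a spacing $u$. Let $J$ be the largest $m\in\{0,\ldots,N-1\}$ such that $S_l>lu$ for all $1\le l\le m$. Put

$$s_m=P(J\ge m),\qquad \sigma_m=E[S_m-mu;\,J\ge m],\qquad \beta=\sum_{m=0}^{N-1}s_m.$$

With sums over $1\le m<N$, define

$$U=\frac1\beta\sum_m(N-m)\sigma_m,\qquad \Pi=\frac1\beta\sum_m m\Big(1-\frac mN\Big)s_m,\qquad R=\frac1\beta\sum_m m s_m.$$

Here $U$ approximates the total wait under equal spacing, and $\Pi$ approximates the marginal value of lengthening the session.

**Lemma 1.** *(a) For every schedule of $N$ jobs and every $k\le N$,*

$$w_k\ge\frac1\beta\sum_{m=1}^{k-1}E\big[(S_m-(a_k-a_{k-m}))^+;\,J\ge m\big]. \tag{3}$$

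*(b) $R\le3\Pi$ and $\mathcal W_N(u)\le U+6\Pi\,w_N(u)$.*

**Proof.** See the Appendix. ■

If $Z$ has no atoms, then $\Pi$ is continuous in $u$ and tends to zero as $u\to\infty$. Given any $\nu\ge0$, we can thus choose $u$ so that

$$u\ge\nu,\qquad \Pi\le r,\qquad (u-\nu)(r-\Pi)=0. \tag{4}$$

This already gives an explicit guarantee.

**Proposition 1.** *If $r<n/12$, then $Q^=\le2\,\dfrac{n+2r}{n-12r}\,Q^*$.*

**Proof.** Take $N=n$ and choose $u$ by (4) with $\nu=\mu$. Apply (3) to an optimal schedule, drop the positive parts, substitute (1), and sum over $k$. Each idle period belongs to at most $\min(m,n-m)\le2m(1-m/n)$ windows of $m$ consecutive allowances. Also $\sum_m s_m\le\beta$. Hence

$$\mathcal W^*\ge U+n(u-\mu)\Pi-2\Pi I^*-\mathcal W^*.$$

By (4), $U+rn(u-\mu)\le2Q^*$. Lemma 1(b) and (2) give $(1-12r/n)\mathcal W_n(u)\le U$. The second inequality in (2) completes the proof. ■

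## 3. Distribution-free bounds

Let $\lambda\approx1.2023$ be the largest root of $3\lambda^3-6\lambda+2=0$.

**Theorem 1.** *(a) There is an absolute constant $C$ such that, for every $n\ge2$, every $0<r\le n$ and every nonnegative duration distribution with finite mean,*

$$Q^=\le\Big(\lambda+C\Big(\frac{1+r}{n}\Big)^{1/5}\Big)Q^*.$$

*(b) If $r=r_n>0$ and $r_n/n\to0$, then the supremum of $Q^=/Q^*$ over all nondegenerate such distributions converges to $\lambda$ as $n\to\infty$.*

The proof of (a) has two steps. First we compare equal spacing with schedules whose allowances are all at least some level $\nu$. The error in this comparison is small if the walk $S_l-l\nu$ has small upward fluctuations. Then we show that an optimal schedule can be modified cheaply to have such a level. Part (b) is proved in Section 4.1.

### 3.1. Comparison with equal spacing

The constant $\lambda$ enters through a deterministic inequality. For $T\ge0$ and $0\le t<1$, let

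$$h(t,z)=\lambda\big((1-t)z-T\min(t,1-t)\big)^+-(1-t)z+\lambda Tt(1-t).$$

The function $h(t,\cdot)$ is 1-Lipschitz. It decreases up to the point

$$A(t)=T\min\{t/(1-t),\,1\}$$

and increases afterwards. For $t\le1/2$ its minimum is $Tt(\lambda(1-t)-1)$. Since $\lambda>6/5$,

$$h(t,z)\ge0\qquad\text{for all }z\text{ when }t\le1/6. \tag{5}$$

**Lemma 2.** *If $j<N$ and $T\ge z_1\ge\cdots\ge z_j\ge0$, then $\sum_{m=1}^{j}h(m/N,z_m)\ge-5T$.*

**Proof.** See the Appendix. ■

**Proposition 2.** *Let $\mathbf y$ be a schedule of $N$ jobs with $y_j\ge\nu$ for all $j$. Put*

$$T=\sum_j(y_j-\nu),\qquad \omega=E\Big[\max_{0\le l\le N}(S_l-l\nu)\Big].$$

*Then, for every $u\ge\nu$ and $\varepsilon>0$,*

$$U+N(u-\nu)\Pi\le\lambda\big(\mathcal W(\mathbf y)+T\Pi\big)+\Pi\Big[216\Big(\varepsilon+\frac5N\Big)T+\frac{3\omega}{\varepsilon}\Big]. \tag{6}$$

**Proof.** Let $X_m=S_m-m\nu$, and let $a_i$ denote the appointment times of $\mathbf y$. Each nonnegative slack $y_j-\nu$ belongs to at most $\min(m,N-m)$ windows of length $m$. Therefore

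$$\sum_{i=1}^{N-m}(a_{i+m}-a_i-m\nu)\le T\min(m,N-m).$$

Sum (3) over $k$, group the terms by $m$, and use subadditivity of the positive part. This gives

$$\mathcal W(\mathbf y)\ge\frac1\beta\sum_mE\big[((N-m)X_m-T\min(m,N-m))^+;\,J\ge m\big].$$

By definition, $U+N(u-\nu)\Pi=\beta^{-1}\sum_m(N-m)E[X_m;J\ge m]$. Consequently,

$$\lambda\big(\mathcal W(\mathbf y)+T\Pi\big)-U-N(u-\nu)\Pi\ \ge\ \frac N\beta E\Big[\sum_{m=1}^Jh(m/N,X_m)\Big]. \tag{7}$$

If $J\le N/6$, the sum in (7) is nonnegative by (5). Suppose that $J>N/6$. For $1\le m\le J$ we have $X_m>0$, and we set

$$z_m=\min\Big\{T,\max_{m\le l\le J}X_l\Big\},\qquad \Delta_m=\max_{m\le l\le N}(X_l-X_m).$$

The $z_m$ are nonincreasing and lie in $[0,T]$. Moreover,

$$0\le z_m-\min(X_m,T)\le\min(T,\Delta_m).$$

Since $A(t)\le T$, replacing $X_m$ by $\min(X_m,T)$ does not increase $h$. The Lipschitz property and Lemma 2 now give

$$\sum_{m=1}^Jh(m/N,X_m)\ge-5T-\varepsilon NT-\sum_{\varepsilon N<m\le J}\Delta_m.$$

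The variable $\Delta_m$ is independent of the event $\{J\ge m\}$ and has mean at most $\omega$. The right side of (7) is therefore at least

$$-\frac N\beta\Big[(5+\varepsilon N)\,T\,P(J>N/6)+\omega\sum_{m>\varepsilon N}s_m\Big].$$

Finally, $\beta R=E[J(J+1)/2]\ge(N^2/72)P(J>N/6)$ and $\beta R\ge\varepsilon N\sum_{m>\varepsilon N}s_m$. Together with $R\le3\Pi$, these bounds yield (6). ■

### 3.2. Regularizing an optimal schedule

An optimal schedule may contain very short allowances, so Proposition 2 is not useful for it directly. We first average its shifts, a standard use of convexity in the study of regular arrival sequences (compare Hajek, 1985). We then add time wherever the expected wait is large.

**Proposition 3.** *Let $1\le L<n$ be an integer, let $M\ge2$, and put $N=n-L+1$. There is a schedule $\mathbf y$ of $N$ jobs, with $\nu=\min_jy_j\ge\mu$, such that $\mathcal W(\mathbf y)\le\mathcal W^*$ and, with $T$ and $\omega$ as in Proposition 2,*

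$$T+(N-1)(\nu-\mu)\le I^*+\frac ML\mathcal W^*,\qquad \omega\le\Big(8L+\frac N{M-1}\Big)(\nu-\mu). \tag{8}$$

**Proof.** See the Appendix. ■

**Proof of Theorem 1(a).** Let $\varepsilon=((1+r)/n)^{1/5}$. All implied constants below are absolute.

Suppose first that $\varepsilon\le1/6$. Apply Proposition 3 with $L=\lceil\varepsilon^2n\rceil$ and $M=\varepsilon^{-2}$. Then $L\le2\varepsilon^2n$, $N\ge(1-\varepsilon^2)n$ and $rM/L\le\varepsilon$. Put $\Theta=T+(N-1)(\nu-\mu)$. By (8),

$$\mathcal W^*+r\Theta\le(1+\varepsilon)Q^*,\qquad \omega=O(\varepsilon^2)\Theta.$$

Choose $u$ by (4). The last term in (6) is $O(\varepsilon)r\Theta$. Adding $r(N-1)(\nu-\mu)$ to both sides of (6), we obtain

$$U+r(N-1)(u-\mu)\le\lambda(\mathcal W^*+r\Theta)+O(\varepsilon)r\Theta\le(\lambda+O(\varepsilon))Q^*. \tag{9}$$

By Lemma 1(b) and (2),

$$\mathcal W_n(u)\le U+(6r+L-1)w_n(u)\le U+(12\varepsilon^5+2\varepsilon^2)\mathcal W_n(u).$$

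Thus (2) bounds $Q^=$ by $1+O(\varepsilon^2)$ times the left side of (9). This proves the claim for $\varepsilon\le1/6$.

For $\varepsilon>1/6$ it is enough to bound $Q^=$ by an absolute multiple of $Q^*$. Let $n_0=2\cdot6^5$. If $n\ge n_0$, the case just proved applies at the cost ratio $r'=n/n_0<r$. Raising $r'$ to $r$ multiplies $Q^=$ by at most $r/r'\le n_0$ and does not decrease $Q^*$.

If $n<n_0$, let $u=x_j$ be the largest allowance in an optimal schedule. Then $\mathcal W_n(u)\le\mathcal W^*$. Each idle period under spacing $u$ has mean at most $E(x_j-Z_j)^+\le I^*+\mathcal W^*$. Since $r\le n$, it follows that $Q^=\le n^2Q^*\le n_0^2Q^*$. ■

### 3.3. High idling costs

Some restriction on $r$ is necessary. Let $Z=0$ with probability $n^{-3}$ and $Z=1$ otherwise, and let $r=n^5$. Under $a_k=(k-2)^+$, no customer waits longer than 1. The total idle time is $(B-1)^+$, where $B$ is the number of zeros among the first $n-1$ durations. Hence $Q^*\le n+rE[B(B-1)/2]\le3n/2$.

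An equal spacing $u\ge1/2$ incurs an idling cost of at least $n^2/2$. A spacing $u<1/2$ has $w_k\ge(k-1)(1/2-n^{-3})$. The ratio $Q^=/Q^*$ therefore grows at least linearly in $n$.

An initial block, as in Bailey's rule, removes this difficulty. Consider the two-parameter schedules

$$a_k=((k-1)u-b)^+,\qquad u,b\ge0. \tag{10}$$

**Proposition 4.** *If $r\ge n$, some schedule (10) with $u=\mu$ costs at most $12Q^*$. Consequently, the best schedule (10) is within an absolute constant factor of optimal for all $n$, all $r$ and all nonnegative duration distributions with finite mean.*

**Proof.** See the Appendix. ■

## 4. Insights and examples

When delays come mainly from isolated long jobs, the total wait is close to a sum over pairs of appointments. Let

$$\varphi(y)=E(Z-y)^+,\qquad \mathcal P(\mathbf x)=\sum_{i<k}\varphi(a_k-a_i).$$

**Lemma 3.** *Every schedule satisfies $\mathcal W\ge\mathcal P$. If all allowances are at least $\eta>3\mu$, then $\mathcal W\le\mathcal P/(1-3\mu/\eta)$.*

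**Proof.** See the Appendix. ■

### 4.1. The worst case

**Proof of Theorem 1(b).** The upper bound follows from part (a). For the lower bound, let

$$G(D)=\int_0^1(1-t)(1-Dt)^+dt.$$

This function is convex and equals $1/(2D)-1/(6D^2)$ for $D\ge1$. The equation defining $\lambda$ says that $G(\lambda)=\lambda/4$. Put $\gamma=-G'(\lambda)\approx0.154$. Then

$$\min_{D\ge0}\{G(D)+\gamma D\}=\lambda(1/4+\gamma).$$

Let $Z=1$ with probability $p=r/(\gamma n^2)$ and $Z=0$ otherwise. Note that $np\to0$.

Book $\lceil n/2\rceil$ customers at time 0 and the rest at time 1. Expected waiting caused by jobs in the same block is at most $pn^2/4$. The expected work carried over to the second block is at most $(np)^2/2$. The idle time is at most 1. Hence

$$Q^*\le pn^2(1/4+\gamma+np/2).$$

Under equal spacing $u=D/n$, Lemma 3 gives $\mathcal W\ge pn^2(G(D)-1/n)$, and (1) gives $I\ge(n-1)(u-p)$. Therefore

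$$Q^=\ge pn^2\big[(1-1/n)\lambda(1/4+\gamma)-1/n-\gamma np\big].$$

The ratio of these two bounds tends to $\lambda$. ■

Thus the limiting worst case is attained by a rare delay of fixed length. The schedule that exploits it has one break in the middle of the session.

### 4.2. The optimal schedule as a ruin probability

The two-block schedule is an instance of a more general description. Assume $\mu>0$, and consider a random walk whose steps are $+Z$ or $-Z$ with equal probability. Let $F_T(t)$ be the probability that the walk, started at $t$, reaches $[T,\infty)$ before $(-\infty,0)$. Define

$$\mathcal D(f)=E\int_{\mathbb R}\big(f(t+Z)-f(t)\big)^2dt,\qquad \Lambda=\inf_{T\ge0}\Big\{\frac{n^2}{2}\mathcal D(F_T)+rT\Big\}.$$

**Proposition 5.** *Suppose that $\kappa=(1+r)n\mu/\Lambda\le1/36$. Then*

$$(1-\kappa)\Lambda\le Q^*\le(1+7\sqrt\kappa)\Lambda.$$

*If $f(t)$ is the fraction of appointments at or before $t$ in an optimal schedule, and $T=a_n$, then*

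$$\frac{n^2}{2}\mathcal D(f-F_T)\le8\sqrt\kappa\,\Lambda.$$

**Proof.** See the Appendix. ■

When $\kappa$ is small, the cumulative booking curve is therefore close to a gambler's ruin probability, as measured by $\mathcal D$. Steps of a single nonzero size give a staircase, which is a block schedule. Power-law steps give a dome.

To state this, let $q_\alpha$ be the quantile function of the Beta$(\alpha/2,\alpha/2)$ distribution. With $\mathrm B$ denoting the beta function, put

$$e_\alpha=\frac{\pi}{\sin(\pi\alpha/2)\,\mathrm B(\alpha/2,\alpha/2)}.$$

**Theorem 2.** *Fix $r$, and suppose that $P(Z>y)\sim cy^{-\alpha}$ as $y\to\infty$, where $c>0$ and $1<\alpha<2$. Let $\tau=(ce_\alpha/(2r))^{1/\alpha}$. As $n\to\infty$, every sequence of optimal schedules satisfies*

$$\max_k\big|n^{-2/\alpha}a_k-\tau q_\alpha(k/n)\big|\to0,\qquad Q^*\sim\frac{\alpha r\tau}{\alpha-1}\,n^{2/\alpha}.$$

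*Moreover,*

$$\frac{Q^=}{Q^*}\to\Big(\frac{2}{(2-\alpha)(3-\alpha)e_\alpha}\Big)^{1/\alpha}>1.$$

**Proof.** See the Appendix. ■

Averaged over blocks of order $n$ jobs, the optimal allowances follow the profile

$$q_\alpha'(t)\propto\big[q_\alpha(t)(1-q_\alpha(t))\big]^{1-\alpha/2}.$$

This profile is symmetric and increases strictly up to the middle of the session. The beta law is classical in exit problems for random walks (Kesten, 1961) and in potential theory (Landkof, 1972). The contribution here is the reduction of appointment scheduling to these problems.

## 5. Summary and conclusions

For i.i.d. durations with finite mean and linear waiting and idling costs, the results have the following implications.

- When $n$ is large relative to $1+r$, a well-chosen common slot length has a worst-case excess cost approaching 20.23%. No smaller limiting figure is valid for all distributions.
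- A rare delay of fixed length attains this limit, and a single mid-session break recovers the loss in that example.
- When idling is very expensive, equal spacing can be arbitrarily poor. An initial block followed by equal slots is always within an absolute factor of optimal.
- For power-law tails of index $1<\alpha<2$, the limiting dome has a closed form, and the optimal cost grows faster than linearly in $n$.

The error term in Theorem 1 has not been optimized and is not numerically informative for short sessions. We have not determined the exact worst ratio for finite $n$ or the best constant for the schedules (10). Overtime beyond a prescribed session length is also outside the present analysis.

## Appendix: Proofs

We use three classical facts.

*Spitzer's identity* (Spitzer, 1956). For every $K\ge1$,

$$E\Big[\max_{0\le l\le K}(S_l-l\nu)\Big]=\sum_{l=1}^KE(S_l/l-\nu)^+. \tag{A1}$$

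The summands are nonincreasing in $l$, by exchangeability and Jensen's inequality.

*Ottaviani's inequality.* If $Y_l$ is a random walk with mean-zero steps and $Y_0=0$, then for $t\ge0$,

$$E\Big(\max_{0\le l\le K}Y_l-t-2EY_K^+\Big)^+\le2E(Y_K-t)^+. \tag{A2}$$

To see this, put $d=2EY_K^+$. Since $E(Y_K-Y_l)^-\le EY_K^-=d/2$, we have $P(Y_K-Y_l\ge-d)\ge1/2$. Conditioning on the first passage above $y+d$ gives $P(\max_lY_l>y+d)\le2P(Y_K>y)$. Now integrate over $y>t$.

*The Riesz equilibrium measure* (Landkof, 1972, Chapter II). For $1<\alpha<2$, the energy $\iint|y-y'|^{1-\alpha}\rho(dy)\rho(dy')$ has a unique minimizer among probability measures on $[0,1]$. The minimizer is Beta$(\alpha/2,\alpha/2)$ and the minimum is $e_\alpha$.

**Proof of Lemma 1.** Consider a renewal process on the integers, with a renewal at 0 and cycle lengths distributed as $J+1$. A cycle is longer than $m$ with probability $s_m$. Let $v_k$ be the probability of a renewal at $k$, with $v_k=0$ for $k<0$. Conditioning on the last renewal gives

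$$\sum_{m=0}^{N-1}s_mv_{k-m}=1,\qquad k\ge0. \tag{A3}$$

Let $\xi$ and $\xi'$ be independent of each other and of the durations, each equal to $m$ with probability $s_m/\beta$. Their mean is $R$.

(a) Mark job $1+\xi$. Whenever job $i$ is marked, compute the copy $J_i$ of $J$ from $Z_i,Z_{i+1},\ldots$, and mark job $i+J_i+1$ next. Whether job $i$ is marked depends only on $\xi$ and $Z_1,\ldots,Z_{i-1}$. By (A3), every job is marked with probability $1/\beta$.

For fixed $k\le N$, the events $\{i\text{ is marked and }J_i\ge k-i\}$, $i<k$, are disjoint. Under any schedule,

$$W_k\ge(Z_i+\cdots+Z_{k-1}-(a_k-a_i))^+.$$

Taking expectations on these events and summing gives (3).

(b) For $j<N$,

$$\sum_{m\le j}m\Big(1-\frac mN\Big)=\Big(1-\frac{2j+1}{3N}\Big)\sum_{m\le j}m\ge\frac13\sum_{m\le j}m.$$

Setting $j=J$ and taking expectations shows that $R\le3\Pi$.

Let $H(k)=\sum_{l<k}v_l$. This renewal function is subadditive on the integers, and (A3) gives $EH(k-\xi)=k^+/\beta$. Hence, for $k\ge0$,

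$$H(k)\le EH(k+\xi-\xi')+EH(\xi'-\xi)=(k+2R)/\beta.$$

This is the inequality of Lorden (1970), with the proof of Carlsson and Nerman (1986).

Under equal spacing, $P(W_i=0)=v_{i-1}$ for $i\le N$. Decomposing each wait according to the last customer who did not wait, we obtain

$$\mathcal W_N(u)=\sum_m\sigma_mH(N-m)\le U+\frac{2R}{\beta}\sum_m\sigma_m.$$

Part (a), applied to the equally spaced schedule with $k=N$, gives $\sum_m\sigma_m/\beta\le w_N(u)$. ■

**Proof of Lemma 2.** The case $T=0$ is trivial, so we scale to $T=1$.

The sequence $z_m$ is nonincreasing and $A(m/N)$ is nondecreasing. The closed intervals with endpoints $z_m$ and $A(m/N)$ therefore intersect pairwise, and so have a common point $z\in[0,1]$. Moving $z_m$ to $z$ moves it toward the minimizer of $h(m/N,\cdot)$. Thus $h(m/N,z_m)\ge h(m/N,z)$.

The function $h(\cdot,z)$ has Lipschitz constant at most $3\lambda+1<5$. It follows that

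$$\sum_{m\le j}h(m/N,z)\ge N\int_0^{j/N}h(t,z)\,dt-5.$$

It remains to show that the integral is nonnegative. Since $z\le1$,

$$h(t,z)\ge g(t):=\lambda\big(z-(1+z)t\big)^+-(1-t)(z-\lambda t)^+.$$

If $z=0$, then $g=0$. Otherwise $g(0)>0$, the function $g$ is concave on $[0,z/(1+z)]$, and $g\le0$ on the rest of $[0,1]$. So $g$ is positive on an initial interval and nonpositive afterwards. All its partial integrals are then nonnegative provided that

$$\int_0^1g(t)\,dt=\frac{\lambda z^2}{2(1+z)}-\frac{z^2}{2\lambda}+\frac{z^3}{6\lambda^2}\ge0.$$

This condition is equivalent to $\lambda^2\ge(1+z)(1-z/(3\lambda))$. The right side increases on $[0,1]$. At $z=1$ it equals $2-2/(3\lambda)$, which is $\lambda^2$ by the definition of $\lambda$. ■

**Proof of Proposition 3.** Let $a_k$, $w_k$ and $I_{i,k}$ refer to an optimal schedule $\mathbf x$. For $1\le j<N$, define

$$\bar x_j=\frac{a_{j+L}-a_j}{L},\qquad y_j=\bar x_j+\frac MLw_{j+L}.$$

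The vector $\bar{\mathbf x}$ is the average of the $L$ schedules $(x_{1+l},\ldots,x_{N-1+l})$, $0\le l<L$. Each has total expected wait at most $\mathcal W^*$, because it is a segment of $\mathbf x$ started with an empty queue. Convexity and monotonicity give $\mathcal W(\mathbf y)\le\mathcal W^*$.

By (1),

$$L(y_j-\mu)=I_{j,j+L}+w_j+(M-1)w_{j+L}. \tag{A4}$$

Hence $\nu\ge\mu$. Summing (A4) over $j$ proves the first inequality in (8).

Now choose $j$ with $y_j=\nu$. Since $\bar x_j\le\nu$, equation (A4) gives

$$E(S_L-L\nu)^+\le w_{j+L}\le\frac{L(\nu-\mu)}{M-1}.$$

Every term of (A1) with $l>L$ is therefore at most $(\nu-\mu)/(M-1)$. By (A1) and (A2), the first $L$ terms sum to

$$E\max_{0\le l\le L}(S_l-l\nu)\le E\max_{0\le l\le L}(S_l-l\mu)\le4E(S_L-L\mu)^+\le8L(\nu-\mu).$$

This proves the bound on $\omega$. ■

**Proof of Proposition 4.** Put $Y_l=l\mu-S_l$ and $\bar w=2\mathcal W^*/n$. There are at least $n/2$ integers $K$ with $(n-1)/2\le K\le n-1$. For one of them, the optimal schedule has $w_{K+1}\le\bar w$.

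By (1), $a_{K+1}\ge K\mu-\bar w$. The total idle time is at least $(a_{K+1}-S_K)^+$. Hence

$$E(Y_K-\bar w)^+\le I^*,\qquad EY_K^+\le\bar w+I^*.$$

By (A2), $E(\max_{l\le K}Y_l-3\bar w-2I^*)^+\le2I^*$. The maximum over $2K$ steps is at most the sum of two copies of the maximum over $K$ steps. With $b=6\bar w+4I^*$, we obtain

$$E\Big(\max_{0\le l<n}Y_l-b\Big)^+\le4I^*.$$

The total idle time of any schedule is $\max_k(a_k-S_{k-1})$. The left side above is thus the expected idle time of (10) with $u=\mu$. By (1), each expected wait under that schedule is at most $4I^*+b$. Since $r\ge n$, its cost is at most

$$12\mathcal W^*+(8n+4r)I^*\le12Q^*.$$

For $r\le n$, take $b=0$ and apply Theorem 1(a). ■

**Proof of Lemma 3.** The wait $W_k$ is the unfinished work of earlier jobs at time $a_k$. Job $i$ starts at $a_i+W_i$, and $Z_i$ is independent of $W_i$. Therefore

$$w_k=\sum_{i<k}E\,\varphi\big((a_k-a_i-W_i)^+\big).$$

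Since $\varphi$ is nonincreasing, $\mathcal W\ge\mathcal P$.

Let $\psi(y)=P(Z>y)$. Given $W_i=w$, the contribution of job $i$ to $\mathcal W-\mathcal P$ is

$$\sum_{k>i}\int_{(a_k-a_i-w)^+}^{a_k-a_i}\psi(y)\,dy.$$

If $w\ge\eta/2$, each point lies in at most $w/\eta+1\le3w/\eta$ of these intervals, so the sum is at most $3\mu w/\eta$. If $w<\eta/2$, the sum is at most $w\sum_{m\ge1}\psi((m-\tfrac12)\eta)\le2\mu w/\eta$. Taking expectations and summing over $i$ gives $\mathcal W-\mathcal P\le(3\mu/\eta)\mathcal W$. ■

**Proof of Proposition 5.** If $f$ is the distribution function of a probability measure $\rho$, Fubini's theorem gives

$$\mathcal D(f)=\iint\varphi(|y-y'|)\,\rho(dy)\rho(dy').$$

For the empirical distribution function $f$ of the appointment times, this reads $\mathcal P=(n^2/2)\mathcal D(f)-n\mu/2$. By Lemma 3 and (1), every schedule satisfies

$$Q(\mathbf x)\ge\frac{n^2}{2}\mathcal D(f)+ra_n-(1+r)n\mu. \tag{A5}$$

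Conversely, let $F$ be the distribution function of any probability measure on $[0,T]$. The expected pair sum of $n$ independent points drawn from $F$ is $\binom n2\mathcal D(F)$, so some choice of points does at least as well. Sort these points, translate the first to 0, and add $\eta>3\mu$ to every allowance. The pair sum does not increase, and the idle time is at most $T+n\eta$. By Lemma 3,

$$Q^*\le\frac{(n^2/2)\mathcal D(F)}{1-3\mu/\eta}+rT+rn\eta. \tag{A6}$$

Coupling two walks with the same steps shows that $F_T$ is nondecreasing. It thus agrees almost everywhere with the distribution function of a measure on $[0,T]$. Taking $F=F_T$ and $\eta=\mu/\sqrt\kappa$ in (A6), and optimizing over $T$, gives $Q^*\le(1+7\sqrt\kappa)\Lambda$.

Now take an optimal schedule and put $T=a_n$. The difference $g=f-F_T$ vanishes outside $[0,T)$. Inside this interval, $E[F_T(t+Z)+F_T(t-Z)]=2F_T(t)$. The cross term in $\mathcal D(F_T+g)$ is therefore

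$$2\int g(t)\,E[2F_T(t)-F_T(t+Z)-F_T(t-Z)]\,dt=0.$$

Hence $\mathcal D(f)=\mathcal D(F_T)+\mathcal D(g)$, and (A5) gives

$$Q^*\ge(1-\kappa)\Lambda+\frac{n^2}{2}\mathcal D(g).$$

Both remaining claims follow. ■

**Proof of Theorem 2.** Let $\ell=n^{2/\alpha}$, so that $n=o(\ell)$, and let $c'=c/(\alpha-1)$. The kernels

$$\varphi_n(y)=n^2\varphi(\ell y)/\ell$$

converge to $c'y^{1-\alpha}$ uniformly on compact subsets of $(0,\infty)$. They are also bounded by a constant multiple of $y^{1-\alpha}$.

Apply (A6) to the Beta$(\alpha/2,\alpha/2)$ law scaled to $[0,\theta\ell]$, with $\eta\to\infty$ and $n\eta=o(\ell)$. Dominated convergence gives

$$\limsup Q^*/\ell\le\Psi(\theta):=\tfrac12c'e_\alpha\theta^{1-\alpha}+r\theta.$$

The function $\Psi$ has the unique minimizer $\tau$, and $\Psi(\tau)=\alpha r\tau/(\alpha-1)$.

For optimal schedules, (A5) shows that $a_n/\ell$ is bounded. Take any subsequence along which $a_n/\ell\to\theta$ and the empirical measures of the points $a_k/\ell$ converge weakly to a measure $\rho$ on $[0,\theta]$. In (A5), use $\varphi_n(y)\ge\varphi_n(\max(y,\delta))$, pass to the limit, and let $\delta\downarrow0$. Along the subsequence,

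$$\liminf Q^*/\ell\ge\frac{c'}2\iint|y-y'|^{1-\alpha}\rho(dy)\rho(dy')+r\theta\ge\Psi(\theta)\ge\Psi(\tau),$$

where $\Psi(0)=\infty$. Equality must hold throughout. Hence $\theta=\tau$ and $\rho$ is the beta law scaled to $[0,\tau]$. Every subsequence has a further subsequence of this kind, so the whole sequence converges. The quantile functions converge uniformly because they are monotone, their endpoints converge, and $q_\alpha$ is continuous.

For equally spaced schedules the limit measure is uniform. The same lower bound then holds with $e_\alpha$ replaced by the energy of the uniform law, which is $2/((2-\alpha)(3-\alpha))$. For the matching upper bound, take $u=\theta\ell/n\to\infty$ in Lemma 3 and use

$$\mathcal P=\sum_{m<n}(n-m)\varphi(mu)\le\ell\int_0^1(1-t)\varphi_n(\theta t)\,dt.$$

The minimum over $\theta$ is proportional to the energy raised to the power $1/\alpha$, which gives the stated limit of $Q^=/Q^*$. This limit exceeds 1 because the equilibrium measure is unique and is not uniform. ■
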